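# When Is the Shape of a Treatment Effect Identifiable?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dense longitudinal measurements invite questions about the shape of a treatment effect, such as how deep it goes and whether it rebounds. The Functional Average Treatment Effect (FATE) blurs this shape when patients respond at different times, and elastic estimands have been proposed to restore it. We ask whether any estimand can do so when all individual effects have exactly the same shape, but their dependence on the control outcome is unrestricted. The obstacle turns out to be smoothness. Any two laws of individual effects that have the same FATE and are bounded in a Sobolev space $H^s$ with $s>3/2$ can generate the same randomised trial. This fails for $s\le 3/2$. For piecewise smooth effects, we identify a second quantity, the mean measure of the jumps in slope, even when the control curves are merely absolutely continuous. A functional of the effect law is then identifiable if and only if it is a function of this measure and of the FATE. Finally, when patients share a response profile up to a random delay, a scale and smooth noise, a single corner identifies the profile.

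## 1 Introduction

A randomised trial reveals the law of the outcome $Y^{(1)}$ under treatment and the law of the outcome $Y^{(0)}$ under control. It does not reveal how the two are paired within a patient. The mean of the *individual effect* $\Delta=Y^{(1)}-Y^{(0)}$ does not depend on this pairing. The rest of its law does, and is usually bounded rather than identified (Heckman et al., 1997; Fan and Park, 2010).

When the outcome is a curve, this mean is the *Functional Average Treatment Effect*
$$\tau(t)=\mathbb E[\Delta(t)]$$
(Ecker et al., 2024; Testa et al., 2026). If patients lose and regain weight at different times, $\tau$ can be much shallower than every individual effect. Chabassier et al. (2026) address this flattening with the phase-centered elastic mean $\mu$, which averages shapes and timings separately. They identify a populational estimand $\mu(Y^{(1)})-\mu(Y^{(0)})$ and a local estimand built from patients with equal covariates. They also show that the individual estimand $\mu(\Delta)$ is not identifiable. Kurisu et al. (2024) and Raykov et al. (2025) study related estimands based on Fréchet means of the arms.

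These results leave a basic question unasked. The identifiable estimands describe the arms, or differences between distinct patients, rather than $\Delta$ itself. In the counterexample of Chabassier et al., the two values of $\mu(\Delta)$ have the same shape and differ only in timing. Suppose, then, that all patients have the same effect up to a re-timing. *Can their common shape be recovered? More generally, which features of the law of $\Delta$ can be?*

Two lines of earlier work bear on this question. In the first, $\Delta$ is assumed independent of $Y^{(0)}$, and its law is recovered by deconvolution (Heckman et al., 1997). We avoid this assumption, since the timing of a response may well depend on the patient's untreated trajectory.

The second comes from ergodic theory. Every bounded centered real random variable is a difference of two identically distributed variables (Kwapień, 1984; Ber, Borst and Sukochev, 2021). Ber, Borst, Borst and Sukochev (2021) extend this to finite dimension through the Steinitz lemma. In causal terms, any bounded finite-dimensional effect can pass for a constant effect. The Steinitz constant grows with the dimension, at the rate $\sqrt d$ in the Euclidean case (OpenAI, 2026), so the argument does not pass to curves. We show that for curves the conclusion itself can fail, and that this failure can be used for identification.

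**Contributions.**

- **We find the regularity at which effect heterogeneity can always be hidden.** Bounded effect laws in $H^s$ with equal means are always indistinguishable if and only if $s>3/2$. Hence, for every smooth shape and every law of uniformly smooth re-timings, some trial cannot tell the shape from its FATE (Section 3).
- **We identify a new causal estimand.** The *corner measure* records when, and by how much, individual effects change slope abruptly. It is not a function of the FATE. We identify it by inverse-probability weighting and estimate it consistently (Sections 4.2 and 5).
- **We determine all identifiable functionals of piecewise smooth effects.** They are exactly the functions of the FATE and the corner measure (Section 4.3).
- **We recover the shape of a delayed response.** One corner suffices, whatever the dependence between the response and the control outcome (Section 4.4).

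## 2 Background: what a study reveals about the effect law

### 2.1 Curves and re-timings

Time is rescaled to $[0,1]$. Let $\mathcal F$ be the space of absolutely continuous curves, with norm $\|f\|_{\mathcal F}=|f(0)|+\int_0^1|\dot f|$. A *warp* is an absolutely continuous bijection $\gamma$ of $[0,1]$ with $\dot\gamma>0$ almost everywhere. The curves $g\circ\gamma$ are the *re-timings* of $g$. They all have the same shape, and in particular the same minimum.

For $s\ge1$, equip the real 2-periodic functions $\sum_k c_ke^{\mathrm i\pi kt}$ with the squared norm $\sum_k(1+k^2)^s|c_k|^2$. The Sobolev space $H^s$ consists of the restrictions to $[0,1]$ of those of finite norm, with the quotient norm. It embeds continuously in $\mathcal F$. A random curve is *bounded in $H^s$* if its norm is almost surely at most some constant.

### 2.2 Causal setting and notation

A *population* is a law of $(X,A,Y^{(0)},Y^{(1)})$, with covariates $X$ and binary treatment $A$, satisfying the two assumptions below. Its *observed law* is that of $(X,A,Y)$, and its *effect law* is that of $\Delta$. We write $e_a(x)=\mathbb P(A=a\mid X=x)$.

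**Assumption 1 (Integrable curves).** For $a\in\{0,1\}$, $Y^{(a)}\in\mathcal F$ and $\mathbb E\|Y^{(a)}\|_{\mathcal F}<\infty$.

**Assumption 2 (Consistency, positivity, exchangeability).** We have $Y=Y^{(A)}$ and, for both arms, $e_a(X)\ge c_e>0$ and $Y^{(a)}\perp\!\!\!\perp A\mid X$.

These are Assumptions 1, 3 and 5–7 of Chabassier et al. (2026). We do not impose their registration assumptions.

### 2.3 Indistinguishable effect laws

> **Indistinguishability and identifiability.** Two effect laws are *indistinguishable* if they are the effect laws of two populations with the same observed law. A functional is *identifiable on a class* of effect laws if it is a function of the observed law over all populations whose effect law lies in that class. Equivalently, it agrees on any two indistinguishable members of the class.

An integrable random curve $V$ is a *coboundary* if, on an extension of the probability space, some integrable random curve $N$ satisfies $N+V\overset d=N$. Here $N$ may depend on $V$.

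**Lemma 1 (Reduction to coboundaries).** *Let $\Delta$ and $\Delta'$ be integrable random curves on one probability space.*

*(a) If $V=\Delta-\Delta'$ is a coboundary, their laws are indistinguishable in a randomised trial whose control arm has the law of $N$.*

*(b) If the law of $\Delta$ is indistinguishable from a deterministic effect $f$, then $f=\mathbb E\Delta$ and $\Delta-f$ is a coboundary.*

*Proof.* (a) Take no covariates, and assign treatment by an independent fair coin. In the first population, set $(Y^{(0)},Y^{(1)})=(N,N+\Delta)$. In the second, set $(Y^{(0)},Y^{(1)})=(N+V,N+\Delta)$. The arm laws agree, and the effects are $\Delta$ and $\Delta'$.

(b) The two populations have the same arm laws, by (T1) in Appendix A. Hence $Y^{(0)}+\Delta\overset d=Y^{(0)}+f$ in the first. Take $N=Y^{(0)}$, and take expectations to find $f$. ∎

**Example 2 (Two timings).** Let $\Delta$ equal $g\circ\gamma_1$ or $g\circ\gamma_2$ with equal probabilities. Then $V=\Delta-\tau$ is symmetric, and $N=-V/2$ satisfies $N+V\overset d=N$. So this population can pass for one in which every patient has the flattened effect $\tau$. A general law of re-timings has no such symmetry.

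## 3 Non-identification of smooth effect shapes

**Theorem 3 (The smoothness threshold).**

*(i) Let $s>3/2$. If $\Delta$ and $\Delta'$ are bounded in $H^s$ and have the same mean, their laws are indistinguishable in a randomised trial. More precisely, let $1\le s'<s-\frac12$ and suppose that $\|\Delta-\Delta'\|_{H^s}\le r$ under some coupling. Then the control curve $N$ can be chosen centered, with*
$$\mathbb E\|N\|_{H^{s'}}^2\le 121\,r^2\sum_{k\in\mathbb Z}(1+k^2)^{s'-s}.$$

*(ii) Let $1\le s\le3/2$. There is an effect law, bounded in $H^s$, that is not indistinguishable from any deterministic effect, including its own FATE. It is carried by re-timings of a straight line with speeds in $[\frac12,\frac32]$.*

*Outline of the proof.* For (i), we approximate $\Delta-\Delta'$ by the uniform law on finitely many curves with sum zero. In any order, their partial sums form a closed polygon, and a uniformly chosen vertex serves as $N$. Vector balancing provides an order for which the mean squared norm of this vertex is bounded, uniformly in the number of curves, at a cost of slightly more than half a derivative. For (ii), we construct an effect that forces the control curve to have wavelet coefficients of a fixed size at every scale. This contradicts absolute continuity. The full proof is in Appendices B and C.

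**Corollary 4 (No identifiable estimand preserves a common smooth shape).** *Let $g\in H^2$ and $\Delta=g\circ\gamma$, where $\gamma$ is a random warp with Lipschitz derivative, $c\le\dot\gamma\le C$ and $|\ddot\gamma|\le C$ for constants $c,C>0$. Then one observed law is compatible with both of the following statements:*

- *the individual effects have the law of $g\circ\gamma$;*
- *every individual effect equals $\tau=\mathbb E[g\circ\gamma]$.*

*If $g$ has a unique minimiser $u$ and the nadir time $\gamma^{-1}(u)$ is not almost surely constant, then $\min\tau>\min g$. Every functional of the observed law then misses the common minimum by at least $(\min\tau-\min g)/2$ in one of the two populations.*

*Proof.* The identity $(g\circ\gamma)''=(\ddot g\circ\gamma)\dot\gamma^2+(\dot g\circ\gamma)\ddot\gamma$ and a change of variables show that $\Delta$ is bounded in $H^2$. Apply Theorem 3(i) with $\Delta'=\tau$. If $\tau(t)=\min g$, then $\gamma(t)=u$ almost surely, which is excluded. Finally, a functional of the observed law takes one value on the two populations. ∎

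The corollary covers every probability law on the concrete warping family of Chabassier et al. (2026, Appendix B.1). It applies to their populational and local estimands whenever these are defined for the trial.

*Remark 5 (How variable must the control arm be?).* In Theorem 3(i), the size of $N$ is at most proportional to the heterogeneity being hidden. One may also add any independent integrable curve to $N$. Some variability is necessary, since $N+\Delta-\tau\overset d=N$ implies $\operatorname{sd}\Delta(t)\le2\operatorname{sd}N(t)$. A trial with a nearly deterministic control arm can therefore be informative about shape, as in the simulations of Chabassier et al. What is impossible is a guarantee valid for all control arms.

## 4 Identification from corners

### 4.1 The corner measure

A response may start abruptly, or reverse when a drug is stopped. We call a curve *piecewise smooth* if it has the form
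$$f(t)=f^{\rm sm}(t)+\sum_{i=1}^K a_i\,(t-t_i)_+ ,$$
with $f^{\rm sm}\in H^2$, $0<t_1<\dots<t_K<1$ and $a_i\neq0$. This decomposition is unique. We write $J_f=\sum_i a_i\delta_{t_i}$.

Let $\mathcal C$ be the class of laws of piecewise smooth curves under which $K$, $\sum_i|a_i|$ and $\|f^{\rm sm}\|_{H^2}$ are bounded. The bounds may depend on the law.

> **The corner measure** of an effect law in $\mathcal C$ is the finite signed measure $\kappa=\mathbb E[J_\Delta]$ on $(0,1)$.

The FATE does not determine $\kappa$. If $\Delta(t)=(t-S)_+$ with $S$ uniform, then $\tau(t)=t^2/2$ and $\kappa$ is Lebesgue measure. The deterministic effect $t^2/2$ has the same FATE and $\kappa=0$.

### 4.2 Identification of the corner measure

We threshold second differences before averaging them. For $h,\eta>0$, set
$$D_hf(t)=\frac{f(t+h)-2f(t)+f(t-h)}{h},\qquad \sigma_\eta(z)=\operatorname{sign}(z)\,(|z|-\eta)_+ .$$
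For a test function $w$ supported in $[h,1-h]$, define
$$C_{h,\eta}(f;w)=\frac1h\int_h^{1-h} w(t)\,\sigma_\eta\big(D_hf(t)\big)\,dt .$$
The following two quantities are functionals of the observed law:
$$\kappa_{h,\eta}(w)=\mathbb E\Big[\Big(\frac{A}{e_1(X)}-\frac{1-A}{e_0(X)}\Big)C_{h,\eta}(Y;w)\Big],\qquad
\omega(h)=\mathbb E\Big[\frac{1-A}{e_0(X)}\int_h^{1-h}|D_hY|\Big].$$

**Theorem 6 (Identification of the corner measure).** *Consider any population with effect law in $\mathcal C$. Let $M$ bound $K$, $\sum_i|a_i|$ and $\|\ddot\Delta^{\rm sm}\|_{L^2}$. If $w$ is $L$-Lipschitz, supported in $[h,1-h]$ and bounded by $1$ in absolute value, then*
$$\Big|\kappa_{h,\eta}(w)-\int w\,d\kappa\Big|\le M\Big(Lh+4\eta+\sqrt{\frac{\omega(h)+Mh}{\eta}}\Big).\tag{1}$$
*Moreover, $\omega(h)\to0$ as $h\to0$. Hence $\kappa$ is identifiable on $\mathcal C$: for every Lipschitz $w$ with compact support in $(0,1)$,*
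$$\int w\,d\kappa=\lim_{h\to0}\kappa_{h,\eta(h)}(w),\qquad \eta(h)=(\omega(h)+h)^{1/3}.$$

The proof is in Appendix D.

*Remark 7 (Why not count the corners in each arm?).* If both arm laws belong to $\mathcal C$, then $\kappa$ is simply the difference of their corner measures. Under Assumption 1 alone, neither arm need have a corner measure: the control curves may have nowhere continuous derivatives, and may depend on the corners of $\Delta$. Separating jumps by a vanishing threshold is familiar from high-frequency statistics (Mancini, 2009). Here the two arms are thresholded separately, and only the difference of their expectations is shown to converge.

### 4.3 Nothing else is identifiable

**Theorem 8 (Characterisation of the identifiable functionals).** *A functional of the effect law is identifiable on $\mathcal C$ if and only if it is a function of the pair $(\tau,\kappa)$.*

No linearity or continuity of the functional is assumed.

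*Outline of the proof.* Given two effects with the same $(\tau,\kappa)$, we write their difference as a sum of three coboundaries. One is its smooth part. Another replaces all its corners by a single randomly selected corner. The third is that corner, whose law is symmetric because the two corner measures agree. The full proof is in Appendix E.

### 4.4 Identification of the shape of a delayed response

> **The delayed-response model.** The individual effect is
> $$\Delta(t)=B\,g(t-S)+R(t).$$
> - The *profile* is $g(x)=g^{\rm sm}(x)+\rho\,x_+$, with $g^{\rm sm}$ locally $H^2$ on $\mathbb R$ and $\rho\in\mathbb R$.
> - The *delay* $S$ lies in $(0,1)$ and has essential infimum $\underline S$. The profile vanishes on $(-\infty,-\underline S]$, so no response precedes treatment.
> - The *scale* $B$ is positive and bounded, with $\mathbb EB=1$.
> - The *noise* $R$ is centered and bounded in $H^2$.
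>
> The profile and the joint law of $(B,S,R,Y^{(0)})$ are otherwise unknown.

The corner may be the onset of the response, or its nadir. Only lags $x\le1-\underline S$ occur during follow-up. Let $\lambda(dv)=\mathbb E[B\,\mathbf 1_{S\in dv}]$ be the scale-weighted law of the delay.

**Theorem 9 (One corner identifies the shape).**

*(i) Suppose $\rho\ne0$. Whatever the control arm, every population of the model with the same observed law has the same $\lambda$, and the same profile on $(-\infty,1-\underline S]$. In the submodel $B=1$, $R=0$, it has the same effect law.*

*(ii) Suppose $\rho=0$. For some control arm, the same observed law arises from the deterministic effect $\tau$, which also belongs to the model. If $S$ is not almost surely constant and $g$ has a unique minimiser on $(-\infty,1-\underline S]$, the two profiles have different minima over the lags that occur.*

*Proof.* Since $\mathbb ER=0$ and $J_\Delta=\rho B\delta_S$,
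$$\tau=g*\lambda\ \text{ on }[0,1],\qquad \kappa=\rho\lambda .$$
Since $B>0$, the probability measure $\lambda$ has the same support as $S$. Also, $g*\lambda=0$ on $(-\infty,0]$.

(i) The effect laws of the model lie in $\mathcal C$, so the observed law determines $\tau$ and $\kappa$. It therefore determines $\rho=\kappa((0,1))$, then $\lambda=\kappa/\rho$, then $\underline S$. The difference $d$ of two compatible profiles vanishes on a left half-line and satisfies $d*\lambda=0$ on $(-\infty,1]$. By Titchmarsh's theorem (T5), $d=0$ on $(-\infty,1-\underline S]$. If $B=1$ and $R=0$, then $\lambda$ is the law of $S$, and $(g,\lambda)$ determines the law of $\Delta$.

(ii) Now $\Delta$ is bounded in $H^2$, so Theorem 3(i) applies. The deterministic effect $\tau$ has delay $\frac12$, scale $1$, no noise, and profile $(g*\lambda)(\cdot+\frac12)$. If $u$ is the unique minimiser of $g$, then $\tau(t)\ge g(u)$ on $[0,1]$. Equality would force $S=t-u$ almost surely. ∎

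In (i), the noise $R$ need not be small. At the population level, the recovered profile is thus free both of flattening and of the template bias that registration incurs on noisy curves (Chabassier et al., 2026, Section 6.4).

## 5 Estimation

Split $2n$ independent observations into two halves, and assume that the propensity is known. On the first half, compute the sample analogue $\hat\omega_n$ of $\omega(h_n)$, and set $\hat\eta_n=(\hat\omega_n+h_n)^{1/3}$. On the second half, compute the sample analogue $\hat\kappa_n(w)$ of $\kappa_{h_n,\hat\eta_n}(w)$.

**Corollary 10 (Consistency).** *Suppose that the effect law is in $\mathcal C$ and that $\mathbb E\|Y^{(a)}\|_{\mathcal F}^2<\infty$ for both arms. If $h_n\to0$ and $nh_n^2\to\infty$, then $\hat\kappa_n(w)\to\int w\,d\kappa$ in probability for every Lipschitz $w$ with compact support in $(0,1)$.*

The proof is in Appendix D. The tuning requires no knowledge of the roughness of the control curves.

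## 6 Discussion and conclusion

Agreement among all patients on the shape of their effect does not make that shape identifiable. For smooth effects, an unfavourable dependence on the control outcome can hide everything except the FATE. Reading an elastic estimand as the shape of the individual effect therefore requires information on that dependence, or a control arm with little unexplained variation. Corners are different: their mean measure can never be hidden, and in the delayed-response model it is what one needs to undo the flattening.

The positive results rely on dense observation. On a fixed finite grid, effects are finite-dimensional, and Proposition B.2 shows that only the FATE is identifiable among bounded effect laws. We have not studied measurement error, or rates for the deconvolution in Theorem 9. Sharp bounds on a smooth common shape for a *given* pair of arm laws also remain to be found.

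# Annex: standard facts and detailed proofs

## A A toolbox of standard facts

The set of piecewise smooth curves, their decomposition, and the identifications between Sobolev and $\mathcal F$-valued random elements are Borel, by the Lusin–Souslin theorem.

**(T1) Inverse-probability weighting.** Under Assumption 2, $\mathbb E[\phi(Y^{(a)})]=\mathbb E[\mathbf 1_{A=a}\phi(Y)/e_a(X)]$ whenever $\phi(Y^{(a)})$ is integrable.

**(T2) Sobolev inclusions.** For $s-s'>\frac12$, the inclusion $\iota:H^s\to H^{s'}$ is Hilbert–Schmidt, with $\|\iota\|_{\rm HS}^2\le\sum_k(1+k^2)^{s'-s}$. Indeed, the periodic inclusion is diagonal in the Fourier basis, and minimal-norm extension and restriction are linear contractions.

**(T3) Prefix balancing** (Kulkarni et al., 2024, Theorem 1). For $v_1,\dots,v_n$ in a Euclidean unit ball, there are random signs $\varepsilon_i\in\{-1,1\}$ such that
$$\mathbb E\exp\Big(\Big\langle\sum_{i\le k}\varepsilon_iv_i,w\Big\rangle^2\Big/100\Big)\le2$$
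for every $k\le n$ and every unit vector $w$. In particular, each of these inner products has second moment at most $100$.

**(T4) Wavelets** (Daubechies, 1988). There is a real $C^2$ function $\psi$, supported in $[0,L_0]$ for some integer $L_0$, with $\int\psi=0$, such that the functions $2^{j/2}\psi(2^j\cdot-k)$, $j,k\in\mathbb Z$, are orthonormal.

**(T5) Supports of convolutions** (Titchmarsh, 1926). Let $d\not\equiv0$ be continuous and vanish on a left half-line, and let $\lambda$ be a compactly supported probability measure. Then $\inf\operatorname{supp}(d*\lambda)=\inf\operatorname{supp}d+\inf\operatorname{supp}\lambda$.

## B Constructing coboundaries

**Lemma B.1 (Two elementary constructions).**

*(a) An integrable random curve $V$ with $V\overset d=-V$ is a coboundary.*

*(b) Let $v_0,\dots,v_m$ be random curves, bounded in $\mathcal F$ and measurable with respect to a $\sigma$-field $\mathcal G$. Let $I$ be a random index with $\mathbb P(I=i\mid\mathcal G)=p_i$ and $\sum_ip_iv_i=0$. Then $v_I$ is a coboundary.*

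*Proof.* For (a), take $N=-V/2$.

Point (b) is a probabilistic form of the differentiation formula for box splines (de Boor et al., 1993). Let $U_0,\dots,U_m$ be independent uniform variables on $[0,1]$, independent of $(\mathcal G,I)$, and set $N=\sum_{i\ne I}U_iv_i$. For a continuous linear functional $\ell$, put $\phi_i=\int_0^1e^{\mathrm iu\ell(v_i)}du$, so that $e^{\mathrm i\ell(v_i)}-1=\mathrm i\,\ell(v_i)\phi_i$. Then
$$\mathbb E\big[e^{\mathrm i\ell(N+v_I)}-e^{\mathrm i\ell(N)}\mid\mathcal G\big]
=\sum_ip_i\big(e^{\mathrm i\ell(v_i)}-1\big)\prod_{j\ne i}\phi_j
=\mathrm i\,\ell\Big(\sum_ip_iv_i\Big)\prod_j\phi_j=0 .$$
Characteristic functionals determine laws on the separable Banach space $\mathcal F$. ∎

**Proposition B.2 (Hilbert–Schmidt images).** *Let $\iota:H\to H'$ be a Hilbert–Schmidt operator between real separable Hilbert spaces. Let $V$ be a centered $H$-valued random variable with $\|V\|\le r$. On an extension of the probability space, there is a centered $H'$-valued $N$ with*
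$$N+\iota V\overset d=N,\qquad (\mathbb E\|N\|^2)^{1/2}\le11\,r\,\|\iota\|_{\rm HS}.$$

*Proof.* We combine (T3) with the reordering device of Chobanyan (1994), applied in mean square. The use of Hilbert–Schmidt maps in infinite-dimensional rearrangement problems goes back to Banaszczyk (1990).

*Step A (a well-ordered polygon).* Let $v_1,\dots,v_n\in H$ have sum zero and norms at most $b$. Write $x_k=\sum_{i\le k}v_i$ and $\bar x_k=(x_{k-1}+x_k)/2$. Order the vectors so as to minimise
$$m=\Big(\frac1n\sum_k\|\iota\bar x_k\|^2\Big)^{1/2}.$$
For signs $\varepsilon_i$, put $y_k=\sum_{i\le k}\varepsilon_iv_i$ and $\bar y_k=(y_{k-1}+y_k)/2$.

Form a new order by listing the indices of sign $+1$ increasingly, then those of sign $-1$ decreasingly. If $\varepsilon_k=1$, the step $v_k$ now leads from $(x_{k-1}+y_{k-1})/2$ to $(x_k+y_k)/2$. If $\varepsilon_k=-1$, it leads from $(y_k-x_k)/2$ to $(y_{k-1}-x_{k-1})/2$, because the total sum is zero. In both cases its midpoint is $(\varepsilon_k\bar x_k+\bar y_k)/2$. By minimality and Minkowski's inequality,
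$$m\le\frac m2+\frac12\Big(\frac1n\sum_k\|\iota\bar y_k\|^2\Big)^{1/2},
\qquad\text{so}\qquad m^2\le\frac1n\sum_k\|\iota\bar y_k\|^2 .\tag{2}$$

Now draw the signs from (T3), applied in the span of the $v_i$. For an orthonormal basis $(e_l)$ of $H'$,
$$\mathbb E\|\iota y_k\|^2=\sum_l\mathbb E\langle y_k,\iota^*e_l\rangle^2\le100\,b^2\|\iota\|_{\rm HS}^2 .$$
By convexity the same bound holds for $\bar y_k$. Taking expectations in (2) gives $m\le10b\|\iota\|_{\rm HS}$.

Let $I$ be uniform on $\{1,\dots,n\}$, and set $V_n=v_I$ and $N_n=\iota x_{I-1}$. Since $x_0=x_n=0$ and $x_{k-1}=\bar x_k-v_k/2$,
$$N_n+\iota V_n\overset d=N_n,\qquad(\mathbb E\|N_n\|^2)^{1/2}\le11\,b\,\|\iota\|_{\rm HS}.\tag{3}$$

*Step B (passage to the limit).* Fix a realisation of an i.i.d. sequence with the law of $V$ whose terms have norm at most $r$, whose empirical laws converge weakly to that law, and whose sample means tend to zero. Almost every realisation qualifies. Apply Step A to its first $n$ terms minus their mean. Then $V_n\to V$ in law, and we may take $b=b_n\to r$.

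Embed $H'$ in $\mathbb R^{\mathbb N}$ through its coordinates, with the product topology. By (3), the pairs $(N_n,V_n)$ are tight in $\mathbb R^{\mathbb N}\times H$. Let $(N,V)$ be a subsequential limit in law. The map $(x,v)\mapsto x+\iota v$ is continuous, so $N+\iota V\overset d=N$. The map $x\mapsto\sum_lx_l^2$ is lower semicontinuous, so $\mathbb E\sum_lN_l^2\le121r^2\|\iota\|_{\rm HS}^2$.

Thus $N\in H'$ almost surely. The equality in law holds in $H'$, whose Borel $\sigma$-field is generated by the coordinates. Subtracting $\mathbb EN$ preserves this equality and does not increase the second moment. ∎

## C Proof of Theorem 3 (the smoothness threshold)

*Point (i).* Since $s>3/2$, an admissible $s'$ exists. Apply Proposition B.2 to $V=\Delta-\Delta'$ and to the inclusion of (T2). The resulting $N$ is integrable in $\mathcal F$ because $s'\ge1$. Lemma 1(a) concludes.

*Point (ii).* It suffices to treat $s=3/2$.

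*Step A (the effect law).* Take $\psi$ from (T4). Write $\psi_{jk}=\psi(2^j\cdot-k)$ for the indices with $0\le k\le2^j-L_0$. With $\epsilon=1/(2\|\psi\|_\infty)$, define
$$\gamma_{jk}(t)=t+\epsilon\,\varphi_{jk}(t),\qquad\varphi_{jk}(t)=\int_0^t\psi_{jk}.$$
Since $\int\psi=0$, the function $\varphi_{jk}$ is supported in $[0,1]$, and $\gamma_{jk}$ is a warp with speed in $[\frac12,\frac32]$.

Extend $\varphi_{jk}$ by zero to a 2-periodic function. By scaling, its squared $H^1$ norm is $O(2^{-j})$ and its squared $H^2$ norm is $O(2^j)$. The Cauchy–Schwarz inequality on Fourier coefficients bounds its squared $H^{3/2}$ norm by the geometric mean of these two quantities, which is $O(1)$.

Let $\Delta=\gamma_{jk}$ with probability $p_{jk}$, where every $p_{jk}$ lies in $(0,1)$. Then $\Delta$ is bounded in $H^{3/2}$ and is a re-timing of the line $t\mapsto t$. By Lemma 1(b), it remains to show that no integrable $N$ satisfies $N+\Delta-\tau\overset d=N$. Suppose that one does.

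*Step B (the coefficients of $N$ cannot be small).* Set $\ell_{jk}(f)=\epsilon^{-1}2^j\int_0^1\dot f\,\psi_{jk}$. By orthogonality, $\ell_{jk}(\Delta)$ is the indicator of $\{\Delta=\gamma_{jk}\}$. Hence $\ell_{jk}(\Delta-\tau)\in\mathbb Z-p_{jk}$, and
$$\mathbb E\,e^{2\pi\mathrm i\ell_{jk}(N)}=e^{-2\pi\mathrm ip_{jk}}\;\mathbb E\,e^{2\pi\mathrm i\ell_{jk}(N)} .$$
As $p_{jk}\notin\mathbb Z$, this expectation vanishes. The inequality $|e^{\mathrm iz}-1|\le|z|$ then gives
$$\mathbb E|\ell_{jk}(N)|\ge\frac1{2\pi}\qquad\text{for all }(j,k).\tag{4}$$

*Step C (absolute continuity makes them small on average).* Consider the seminorms $T_j(f)=2^{-j}\sum_k|\ell_{jk}(f)|$. Almost every time belongs to at most $L_0$ of the supports at level $j$, so
$$T_j(f)\le\epsilon^{-1}L_0\|\psi\|_\infty\|f\|_{\mathcal F}.$$
If $f$ is $C^1$, then $\int\psi=0$ bounds $T_j(f)$ by a constant times the modulus of continuity of $\dot f$ at $L_02^{-j}$, which tends to zero. By density, $T_j(f)\to0$ for every $f\in\mathcal F$. Dominated convergence yields $\mathbb ET_j(N)\to0$. But (4) gives $\liminf_j\mathbb ET_j(N)\ge1/(2\pi)$, a contradiction. ∎

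## D Proofs of Theorem 6 and Corollary 10

*Step A (the control curve).* For $y\in\mathcal F$,
$$D_hy(t)=\frac1h\int_0^h\big[\dot y(t+u)-\dot y(t+u-h)\big]\,du .$$
Therefore
$$\int_h^{1-h}|D_hy|\le\int_h^1|\dot y(v)-\dot y(v-h)|\,dv\le2\|y\|_{\mathcal F}.\tag{5}$$
The middle term tends to zero by continuity of translation in $L^1$. By (T1) and dominated convergence, $\omega(h)=\mathbb E\int_h^{1-h}|D_hY^{(0)}|\to0$.

Inequality (5) also gives $|C_{h,\eta}(y;w)|\le2\|y\|_{\mathcal F}/h$. So (T1) applies, and
$$\kappa_{h,\eta}(w)=\mathbb E\big[C_{h,\eta}(Y^{(0)}+\Delta;w)-C_{h,\eta}(Y^{(0)};w)\big].$$

*Step B (the effect curve).* Let $k_h(x)=(1-|x|/h)_+$, whose integral is $h$. On $[h,1-h]$, write $z_0=D_hY^{(0)}$ and $D_h\Delta=z_1+z_2$, where
$$z_1(t)=\int_0^1k_h(t-u)\,\ddot\Delta^{\rm sm}(u)\,du,\qquad z_2(t)=\sum_ia_i\,k_h(t-t_i).$$
By Young's inequality, $\|z_1\|_{L^1}\le\|z_1\|_{L^2}\le Mh$. Decompose
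$$\sigma_\eta(z_0+z_1+z_2)-\sigma_\eta(z_0)
=z_2+\big[\sigma_\eta(z_0+z_1+z_2)-\sigma_\eta(z_0+z_1)-z_2\big]+\big[\sigma_\eta(z_0+z_1)-\sigma_\eta(z_0)\big].$$

*Step C (the three terms).* We integrate each term against $w/h$.

- The first contributes $\sum_ia_iw(t_i)$, up to an error of at most $MLh$.
- The second is at most $2\eta$ in absolute value, because $|\sigma_\eta(z)-z|\le\eta$. It vanishes outside $\{z_2\neq0\}$, a set of measure at most $2Mh$. It contributes at most $4M\eta$.
- The third is at most $|z_1|\mathbf 1_G$ in absolute value, where $G=\{|z_0|+|z_1|>\eta\}$. By the Cauchy–Schwarz inequality, it contributes at most $M|G|^{1/2}$. By Markov's inequality, $\mathbb E|G|\le(\omega(h)+Mh)/\eta$.

Taking expectations and using Jensen's inequality proves (1). With $\eta=\eta(h)$, the right side tends to zero. Compactly supported Lipschitz functions determine a finite signed measure on $(0,1)$, so $\kappa$ is identified. ∎

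*Proof of Corollary 10.* By scaling, assume $|w|\le1$. By (5) and positivity, $\hat\omega_n$ is unbiased for $\omega(h_n)$ with variance $O(1/n)$. Its error is thus $o_p(h_n)$, and $\hat\eta_n/\eta(h_n)\to1$ in probability. Conditionally on the first half of the sample, the bias of $\hat\kappa_n(w)$ is bounded by (1), and so tends to zero in probability. Its conditional variance is $O(1/(nh_n^2))$, uniformly in the threshold. ∎

## E Proof of Theorem 8 (nothing else is identifiable)

Both $\tau$ and $\kappa$ are identifiable, by (T1) and Theorem 6. Conversely, let $\Delta$ and $\Delta'$ be independent, with laws in $\mathcal C$ and the same $(\tau,\kappa)$. We must show that every identifiable functional agrees on their laws.

*Step A (the smooth part).* Decompose
$$W=\Delta-\Delta'=W^{\rm sm}+W^{\rm c},\qquad W^{\rm c}=\sum_{i=1}^Ka_i(\cdot-t_i)_+ .$$
We have $\mathbb EW=0$ and $\mathbb EJ_W=0$. Hence $\mathbb EW^{\rm c}(t)=\int(t-u)_+\,\mathbb EJ_W(du)=0$, and so $\mathbb EW^{\rm sm}=0$. Since $W^{\rm sm}$ is bounded in $H^2$, it is a coboundary by Proposition B.2 and (T2).

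*Step B (selecting one corner).* Let $M>0$ be a constant bounding $\sum_i|a_i|$. Given $(\Delta,\Delta')$, draw
$$Q=M\operatorname{sign}(a_i)\,(\cdot-t_i)_+\quad\text{with probability }|a_i|/M,$$
and set $Q=0$ with the remaining probability. The conditional mean of $Q$ is $W^{\rm c}$. Thus $W^{\rm c}-Q$ is bounded and conditionally centered, and conditionally takes at most $K+1$ values. As $K$ is bounded, it is a coboundary by Lemma B.1(b).

*Step C (the selected corner is symmetric).* Let $U\subset(0,1)$ be a Borel set. The probability that $Q$ has a positive corner in $U$, minus the probability that it has a negative corner in $U$, equals $\mathbb EJ_W(U)/M=0$. Hence $Q\overset d=-Q$, and $Q$ is a coboundary by Lemma B.1(a).

*Step D (conclusion).* The four random curves
$$\Delta',\qquad\Delta'+Q,\qquad\Delta'+W^{\rm c},\qquad\Delta$$
have laws in $\mathcal C$. Their consecutive differences are $Q$, $W^{\rm c}-Q$ and $W^{\rm sm}$. By Lemma 1(a), consecutive laws are indistinguishable, so an identifiable functional takes the same value on all four. ∎

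## References

- Banaszczyk, W. (1990). The Steinitz theorem on rearrangement of series for nuclear spaces. *J. Reine Angew. Math.* 403.
- Ber, A., Borst, M., Borst, S. and Sukochev, F. (2021). A multidimensional solution to additive homological equations. arXiv:2107.11248.
- Ber, A., Borst, M. and Sukochev, F. (2021). Full proof of Kwapień's theorem on representing bounded mean zero functions on [0,1]. *Studia Math.*; arXiv:1911.13006.
- Chabassier, A., Olivier, J., Josse, J. and Scornet, E. (2026). Shape-preserving treatment effects for functional outcomes. arXiv:2610.35180.
- Chobanyan, S. (1994). Convergence a.s. of rearranged random series in Banach space and associated inequalities. In *Probability in Banach Spaces 9*. Birkhäuser.
- Daubechies, I. (1988). Orthonormal bases of compactly supported wavelets. *Comm. Pure Appl. Math.* 41.
- de Boor, C., Höllig, K. and Riemenschneider, S. (1993). *Box Splines*. Springer.
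- Ecker, K., de Luna, X. and Schelin, L. (2024). Causal inference with a functional outcome. *J. R. Stat. Soc. C* 73.
- Fan, Y. and Park, S. S. (2010). Sharp bounds on the distribution of treatment effects and their statistical inference. *Econometric Theory* 26.
- Heckman, J., Smith, J. and Clements, N. (1997). Making the most out of programme evaluations and social experiments. *Rev. Econ. Stud.* 64.
- Kulkarni, J., Reis, V. and Rothvoss, T. (2024). Optimal online discrepancy minimization. *STOC 2024*; arXiv:2308.01406.
- Kurisu, D., Zhou, Y., Otsu, T. and Müller, H.-G. (2024). Geodesic causal inference. arXiv:2406.19604.
- Kwapień, S. (1984). Linear functionals invariant under measure preserving transformations. *Math. Nachr.* 119.
- Mancini, C. (2009). Non-parametric threshold estimation for models with stochastic diffusion coefficient and jumps. *Scand. J. Stat.* 36.
- OpenAI (2026). The Euclidean Steinitz–Bergström theorem. Preprint, github.com/openai/math.
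- Raykov, Y., Luo, H., Strait, J. and KhudaBukhsh, W. (2025). Kernel-based estimators for functional causal effects. arXiv:2503.05024.
- Testa, L., Boschi, T., Chiaromonte, F., Kennedy, E. and Reimherr, M. (2026). Doubly-robust functional average treatment effect estimation. *J. Causal Inference* 14.
- Titchmarsh, E. C. (1926). The zeros of certain integral functions. *Proc. London Math. Soc.* (2) 25.
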